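# Distributed Optimization over Unbalanced Networks without Bounded Gradients: Near-Optimal Complexity and the Need for Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much time a network loses when the gradients of its private convex objectives are not bounded. Let $\kappa=GR/\varepsilon$, where $\varepsilon$ is the accuracy, $R$ bounds the distance to a minimizer, and $G$ bounds the gradients only within distance $\varepsilon/G$ of that minimizer. On every strongly connected digraph of diameter $D$, deterministic algorithms need $\Theta(D\kappa^2)$ communication rounds in high dimension. We design a randomized surplus-based algorithm that needs only $O(D\kappa\sqrt{\log(2s)\log n})$ rounds and $O(\kappa^2\log(n\kappa))$ oracle calls per agent, for $n$ agents in dimension $s$. No growth, smoothness or coercivity condition is imposed. If the gradients have a bound $\Lambda$ away from the minimizer, a deterministic version achieves the same with $\log(2\Lambda/G)$ in place of $\log(2s)$. Both round counts are optimal up to the factor $\sqrt{\log n}$.

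## 1. Introduction

In distributed optimization, agents minimize a sum of private convex functions by exchanging messages with their neighbors. The subgradient method of [2] was extended to unbalanced digraphs by push-sum in [3], and by the surplus mechanism of [4] in [5]. These analyses assume bounded gradients. Mo, Hu, Yu and Ren [1] proposed to remove this assumption by letting an agent discard any gradient above a growing threshold. Their theorem is asymptotic and requires each private function to have a nonempty bounded set of minimizers. Later work treats unbounded gradients by clipping under generalized or local smoothness [6, 7], or by growth conditions and taming [8].

On a single machine, the assumption can be removed at no cost. Suppose that a minimizer lies within distance $R$ and that the objective is $G$-Lipschitz within distance $\varepsilon/G$ of it. Then Shor's normalized method reaches accuracy $\varepsilon$ in $O(\kappa^2)$ steps, where $\kappa=GR/\varepsilon$ [9–12]. This is optimal even for globally Lipschitz functions [13]. On a network with globally Lipschitz private functions, far fewer communications than gradients are needed. The methods of [14, 15] use order $\kappa^2$ gradients but only order $\kappa$ communication phases, and $\Omega(D\kappa)$ rounds are necessary [15, 16].

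It is natural to ask whether this saving survives when the gradients away from the minimizer are as large as $\Lambda\gg G$, or have no bound at all. To our knowledge, two options were available. Lipschitz methods need a number of rounds proportional to $\Lambda R/\varepsilon$. Running Shor's method on the sum needs order $D\kappa^2$ rounds. This paper answers the question with three results.

First, in contrast with [14, 15], our randomized algorithm uses no bound on the gradients away from the minimizer. It still attains the optimal Lipschitz complexity, in rounds and in oracle calls simultaneously, up to logarithmic factors. It applies to every strongly connected digraph, and each message carries one vector and a few scalars.

Second, in contrast with the single-machine theory [9–12], randomization is necessary. A deterministic algorithm needs $\Omega(D\kappa^2)$ rounds unless its number of oracle calls is proportional to the dimension. Thus no deterministic rule for discarding or clipping gradients can preserve the saving.

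Third, when a bound $\Lambda$ is known, we reduce its effect on the number of rounds from $\Lambda/G$ to $\sqrt{\log(2\Lambda/G)}$. We also prove that this factor, and the factor $\sqrt{\log s}$ in the randomized bound, cannot be improved.

Several ingredients are classical. We use normalized steps [9], projections onto level sets of affine minorants [17, 18], minimization over small balls [19], and approachability with a $p$-norm potential [20, 21]. The surplus variable comes from [4], and the rule that skips large steps was suggested by [1]. The lower bound builds on the split chains of [15, 16] and the random embedding of [22].

## 2. Preliminaries and Problem Statement

Let $\mathcal G=(V,E)$ be a digraph on $V=\{1,\dots,n\}$ with $n\ge2$. An edge $(j,i)$ allows $j$ to send messages to $i$. Write $d_{\mathcal G}(j,i)$ for the length of a shortest path from $j$ to $i$, and $D$ for the largest such length. The graph need not be balanced. We write $\mathbb B(x,\rho)$ for a closed Euclidean ball and $P_C$ for the projection onto $C$. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

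The team problem is
$$
f^*=\min_{x\in\mathbf R^s}f(x),\qquad f=\sum_{i=1}^nf_i ,
$$
where each $f_i:\mathbf R^s\to\mathbf R$ is convex. Agent $i$ has an oracle that returns $f_i(x)$ and a subgradient, denoted $\nabla f_i(x)$.

An algorithm alternates local phases and communication rounds. In a local phase, each agent may call its oracle adaptively and perform any computation. In a round, it sends messages to its out-neighbors. The agents know $\mathcal G$ and the problem parameters. The algorithm *succeeds* if every agent outputs a point $\hat x$ with $f(\hat x)\le f^*+\varepsilon$.

This formulation covers the second-order agents of [1],
$$
r_i(k+1)=r_i(k)+Tq_i(k),\qquad q_i(k+1)=q_i(k)+Tu_i(k).
$$
Indeed, once $\hat x$ is known, the input $u_i=(\hat x-r_i)/T^2-2q_i/T$ brings agent $i$ to rest at $\hat x$ in two sampling periods.

Our algorithm communicates only through *network sums*. Private quantities are added along a shortest-path tree into a root, and the total is sent back along a shortest-path tree out of the root. This takes at most $2D$ rounds. The lower bounds allow arbitrary messages.

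## 3. Algorithm Design

The algorithm receives positive numbers $\varepsilon$, $R$ and $G$, related to the problem by Assumption 2 below. Set
$$
\kappa=\frac{GR}{\varepsilon},\qquad \sigma=\frac{\varepsilon}{22G},\qquad p=\max\{2,\log n\}.
$$
For $y=(y_1,\dots,y_n)$ with $y_i\in\mathbf R^s$, define
$$
\|y\|_p=\Big(\sum_i\|y_i\|^p\Big)^{1/p},\qquad \Psi(y)=\tfrac12\|y\|_p^2 .
$$
Then $\nabla_i\Psi(y)=\|y\|_p^{2-p}\|y_i\|^{p-2}y_i$, with $\nabla\Psi(0)=0$. Also $\max_i\|y_i\|\le\|y\|_p\le \mathrm e\max_i\|y_i\|$.

**Local search.** Agent $i$ is given a center $z$, a radius $\rho\ge\sigma$, a vector $\lambda_i$ and a sample size $m\ge0$. It sets $a_1=z$ and $N=\lceil(\rho/\sigma+2)^2\rceil$. For $t=1,\dots,N$ it draws fresh independent uniform unit vectors $\zeta_1,\dots,\zeta_m$. It lets $a_t'$ be a point with the **largest** value of $f_i$ among $a_t,a_t+\sigma\zeta_1,\dots,a_t+\sigma\zeta_m$, and computes
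$$
g_t=\nabla f_i(a_t'),\qquad h_t=g_t+\lambda_i,\qquad a_{t+1}=P_{\mathbb B(z,\rho+2\sigma)}\Big(a_t-\sigma\frac{h_t}{\|h_t\|}\Big).
$$
Let the weights $\omega_t$ be proportional to $1/\|h_t\|$ and sum to one. If some $h_t=0$, the search stops and puts all the weight on that index. The search returns a point, a number and an affine function:
$$
\begin{gathered}
w_i=\sum_t\omega_ta_t,\qquad \varphi_i=\sum_t\omega_tf_i(a_t'),\\
\ell_i(x)=\sum_t\omega_t\big[f_i(a_t')+\langle g_t,x-a_t'\rangle+4\sigma\|g_t\|\big].
\end{gathered}
$$

**Epoch.** The inputs are a level $c$, a tolerance $\delta\ge\sigma$, a radius $\rho\ge\sigma$, a sample size $m$, and vectors $b_i$ with $\|b_i\|\le\sigma$. The agents share a reference point $z$. Put
$$
W=200p\rho^2,\qquad K=\lceil200W/\delta^2\rceil .
$$
Each agent starts with surplus $y_i=0$, and the following step is repeated.

1. After a network sum of $\|y_i\|^p$, agent $i$ sets $\lambda_i=(G\delta/W)\nabla_i\Psi(y)$.
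2. Agent $i$ runs the local search with $(z,\rho,\lambda_i,m)$.
3. A network sum gives $\ell=\sum_i\ell_i$, and all agents compute $z^+=P_{\{\ell\le c\}}(z)$.
4. If $\|z^+-z\|\le\rho$, the step is *accepted* and $y_i\leftarrow y_i+w_i-z^++b_i$. Otherwise it is *skipped* and $y_i$ is unchanged. In both cases $z\leftarrow z^+$.

The epoch *aborts* if $\{\ell\le c\}$ is empty, or if more than $R^2/\rho^2$ steps have been skipped since $z$ was last reset to $0$. Otherwise it *completes* after $K$ accepted steps. It then returns the averages $\bar x,\bar w_i,\bar\varphi_i$ of $z^+,w_i,\varphi_i$ over these steps.

**Algorithm 1** has integer parameters $L\ge1$ and $m\ge0$, with $pL\le\kappa^2$.

*Stage I: finding the level.* This stage uses sample size $0$. Run the local searches with $z=0$, $\rho=R$ and $\lambda_i=0$. With $\varphi=\sum_i\varphi_i$, form the interval
$$
[\varphi-4G\sigma,\ \varphi+G(R+2\sigma)].
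$$
While its length $\Delta$ is at least $16G\sigma$, reset $z=0$ and run an epoch with
$$
c=\text{the midpoint},\qquad \delta=\frac{\Delta}{16G},\qquad \rho^2=\frac{R\delta}{\sqrt p},\qquad b_i=0 .
$$
Delete the top quarter of the interval if the epoch completes, and the bottom quarter if it aborts. At the end, let $c$ be the upper endpoint plus $4G\sigma$.

*Stage II: removing the disagreement.* Reset $z=0$ once and set $b_i^1=0$. Run epochs $j=1,\dots,L$ with level $c$, sample size $m$, vectors $b_i^j$, and
$$
\delta=\sigma,\qquad\rho^2=\frac{R\sigma}{\sqrt{pL}} .
$$
After epoch $j$, set
$$
b_i^{j+1}=2(\bar w_i^j-\bar x^j+b_i^j).\tag{1}
$$
Output $\hat x=\sum_{j=1}^L\theta_j\bar x^j$, where $\theta_j=2^{-j}/(1-2^{-L})$.

We use the following assumptions.

**Assumption 1.** The digraph $\mathcal G$ is strongly connected.

**Assumption 2.** The function $f$ has a minimizer $x^*$ with $\|x^*\|\le R$. Each $f_i$ is $G_i$-Lipschitz on $\mathbb B(x^*,\varepsilon/G)$, where $\sum_iG_i\le G$.

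**Remark 1.** Finite convex functions are locally Lipschitz. Hence every problem with a minimizer satisfies Assumption 2, with fixed $R$ and $G$, for all small $\varepsilon$. The private functions may be unbounded below and may grow arbitrarily fast. The agents need not know the individual $G_i$.

**Assumption 3.** For some $\Lambda\in[G,\infty]$, we have $\sum_i\|\nabla f_i(x)\|\le\Lambda$ on $\mathbb B(0,2R)$.

**Remark 2.** The case of main interest is $\Lambda=\infty$, in which Assumption 3 imposes nothing.

The next lemma is the standard smoothness property of $p$-norms.

**Lemma 1.** *For all $y$ and $F$,*
$$
\Psi(y+F)\le\Psi(y)+\langle\nabla\Psi(y),F\rangle+\tfrac{p-1}2\|F\|_p^2 .
$$

**Proof.** The function $\Psi$ is continuously differentiable. Since $t\mapsto t^{2/p}$ is concave, the second derivative of $\Psi$ at $y\neq0$ in direction $F$ is at most
$$
(p-1)\|y\|_p^{2-p}\sum_i\|y_i\|^{p-2}\|F_i\|^2 .
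$$
By Hölder's inequality this is at most $(p-1)\|F\|_p^2$. Integrating twice gives the claim. ∎

## 4. Convergence Analysis

Assumptions 1 and 2 hold throughout this section. Optimality of $x^*$ gives subgradients $g_i^*\in\partial f_i(x^*)$ with $\sum_ig_i^*=0$ and $\|g_i^*\|\le G_i$. Therefore, for arbitrary points $w_1,\dots,w_n$ and $x$,
$$
\sum_if_i(w_i)\ge f^*+\sum_i\langle g_i^*,w_i-x\rangle\ge f^*-G\max_i\|w_i-x\| .\tag{2}
$$

We begin with the local search. Its guarantee does not involve the size of the gradients that it meets.

**Lemma 2.** *For every outcome of the sampling, $\|w_i-z\|\le\rho+2\sigma$ and $f_i(w_i)\le\varphi_i$. Moreover,*
$$
\ell_i(x^*)\le f_i(x^*)+4G_i\sigma,\tag{3}
$$
$$
\varphi_i+\langle\lambda_i,w_i-x\rangle+\sigma\|\lambda_i\|\le\ell_i(x)\qquad\text{for all }x\in\mathbb B(z,\rho).\tag{4}
$$

**Proof.** The first two claims follow from convexity and $f_i(a_t)\le f_i(a_t')$.

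Below, $v/\|v\|$ means $0$ when $v=0$. The $t$-th bracket in $\ell_i(x^*)$ is the linearization of $f_i$ at $a_t'$, evaluated at $x^*+4\sigma g_t/\|g_t\|$. It is at most the value of $f_i$ at that point. Since $4\sigma\le\varepsilon/G$, this proves (3).

Let $u\in\mathbb B(z,\rho+2\sigma)$. If no $h_t$ vanishes, then
$$
\|a_{t+1}-u\|^2\le\|a_t-u\|^2-2\sigma\frac{\langle h_t,a_t-u\rangle}{\|h_t\|}+\sigma^2 .
$$
Summing over $t$ and using $\|a_1-u\|^2\le N\sigma^2$ gives $\sum_t\langle h_t,a_t-u\rangle/\|h_t\|\le N\sigma$. Equivalently,
$$
\sum_t\omega_t\big[\langle h_t,a_t-u\rangle-\sigma\|h_t\|\big]\le0 .\tag{5}
$$
If some $h_t$ vanishes, (5) is trivial.

Take $u=x-2\sigma\lambda_i/\|\lambda_i\|$. Since $\|a_t'-a_t\|\le\sigma$,
$$
\langle g_t,a_t-u\rangle\ge\langle g_t,a_t'-x\rangle-3\sigma\|g_t\|,\qquad
\langle\lambda_i,a_t-u\rangle=\langle\lambda_i,a_t-x\rangle+2\sigma\|\lambda_i\| .
$$
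Together with $\|h_t\|\le\|g_t\|+\|\lambda_i\|$, this shows that the bracket in (5) is at least
$$
\langle g_t,a_t'-x\rangle-4\sigma\|g_t\|+\langle\lambda_i,a_t-x\rangle+\sigma\|\lambda_i\| .
$$
The $\omega$-average of the first two terms is $\varphi_i-\ell_i(x)$, which proves (4). ∎

**Lemma 3.** *(i) Suppose that consecutive epochs are run from $z=0$ with the same $\rho$ and with $c\ge f^*+4G\sigma$. Then none of them aborts, and $z$ stays in $\mathbb B(0,2R)$.*

*(ii) If an epoch with $c\le f^*+20G\delta$ completes, then*
$$
\sum_i\bar\varphi_i\le c+\frac{G\delta}2,\qquad\max_i\|\bar w_i-\bar x+b_i\|\le\frac\delta2 .
$$

**Proof.** (i) By (3), every set $\{\ell\le c\}$ contains $x^*$. Hence
$$
\|z^+-x^*\|^2\le\|z-x^*\|^2-\|z^+-z\|^2 .
$$
So $\|z-x^*\|\le R$ at all times, and at most $R^2/\rho^2$ steps are skipped in total.

(ii) In an accepted step put $F_i=w_i-z^++b_i$. Then $\|F_i\|\le2\rho+3\sigma\le5\rho$, so
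$$
(p-1)\|F\|_p^2\le25\mathrm e^2p\rho^2\le W .
$$
Apply (4) with $x=z^+$, use $\langle\lambda_i,b_i\rangle\le\sigma\|\lambda_i\|$, and sum over $i$. This gives
$$
\sum_i\varphi_i+\frac{G\delta}W\langle\nabla\Psi(y),F\rangle\le\ell(z^+)\le c .
$$
Now use Lemma 1 and sum over the $K$ accepted steps. The final surplus satisfies
$$
\frac{G\delta}W\Psi(y)\le K\Big(c-\sum_i\bar\varphi_i+\frac{G\delta}2\Big).\tag{6}
$$
The left side is nonnegative, which proves the first claim.

For the second claim, note that $y_i=K(\bar w_i-\bar x+b_i)$. Put $\tau=\|y\|_p/(K\delta)$, so that $\|\bar w_i-\bar x\|\le(\tau+1)\delta$. By Lemma 2, convexity and (2),
$$
\sum_i\bar\varphi_i\ge\sum_if_i(\bar w_i)\ge f^*-G\delta(\tau+1).
$$
By the choice of $K$, the left side of (6) is at least $100KG\delta\tau^2$. Hence $100\tau^2\le21.5+\tau$, and so $\tau\le1/2$. ∎

With unbounded gradients, a tiny disagreement can still change $f$ by an arbitrary amount. The sampling deals with this: it certifies the value of $f_i$ on a whole ball.

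**Lemma 4.** *Let $\nu=\sigma/(2\sqrt s)$. Conditionally on the past, each iterate of the local search satisfies*
$$
\max_{\mathbb B(a_t,\nu)}f_i\le f_i(a_t')\tag{7}
$$
*with probability at least $1-\mathrm e^{-3m/32}$.*

**Proof.** Let $v$ maximize $f_i$ on $\mathbb B(a_t,\nu)$, and let $g=\nabla f_i(v)$. For every unit vector $\zeta$,
$$
f_i(a_t+\sigma\zeta)\ge f_i(v)+\sigma\langle g,\zeta\rangle-\nu\|g\| .
$$
So (7) holds as soon as one sample satisfies $\langle g,\zeta\rangle\ge\|g\|/(2\sqrt s)$.

A coordinate $X$ of a uniform unit vector has $\mathbf EX^2=1/s$ and $\mathbf EX^4\le3/s^2$. The Paley–Zygmund inequality gives $\Pr(X^2\ge1/(4s))\ge3/16$. By symmetry, each sample has the required property with probability at least $3/32$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\kappa\ge2$.*

*(a) For every $\beta\in(0,1)$, there is a randomized algorithm that succeeds with probability at least $1-\beta$. It uses*
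$$
O\Big(D\kappa\min\big\{\kappa,\sqrt{\log(2s)\log n}\big\}\Big)
$$
*rounds and $O(\kappa^2\log(n\kappa/\beta))$ oracle calls per agent.*

*(b) If Assumption 3 also holds, there is a deterministic algorithm that always succeeds. It uses*
$$
O\Big(D\kappa\min\big\{\kappa,\sqrt{\log(2\Lambda/G)\log n}\big\}\Big)
$$
*rounds and $O(\kappa^2\log\kappa)$ oracle calls per agent.*

*In both cases each message consists of $s+O(1)$ real numbers.*

**Proof.** In case (a) take $L=\lceil\log_2(2\sqrt s)\rceil$, with $m$ chosen below. In case (b) take $L=\lceil\log_2(2\Lambda/G)\rceil$ and $m=0$.

Suppose first that $pL>\kappa^2$, which includes $L=\infty$. The agents jointly run one local search on $f$ itself, with $z=0$, $\rho=R$, $\lambda=0$ and no sampling. This takes $O(\kappa^2)$ network sums and oracle calls. Lemma 2, applied to $f$, shows that the resulting point $w$ satisfies
$$
f(w)\le\ell(x^*)\le f^*+4G\sigma\le f^*+\varepsilon .
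$$
From now on $pL\le\kappa^2$, and the agents run Algorithm 1. Since $R/\sigma=22\kappa$, every radius used is at least $\sigma$.

We claim that the interval of Stage I always contains $f^*$. Initially, (3) and (4) at $x=x^*$ give $\varphi\le f^*+4G\sigma$. Inequality (2) with $x=0$ gives $\varphi\ge f^*-G(R+2\sigma)$.

Suppose the claim holds before an epoch. Then $c\le f^*+8G\delta$. If the epoch completes, Lemma 3(ii) and (2) give $f^*\le c+G\delta\le c+\Delta/4$. If it aborts, Lemma 3(i) gives $f^*>c-4G\sigma\ge c-\Delta/4$. This proves the claim, and the final level satisfies
$$
f^*+4G\sigma\le c\le f^*+20G\sigma .\tag{8}
$$

An epoch of Stage I has at most $K+R^2/\rho^2+1=O(\sqrt p\,R/\delta)$ steps. Each step costs $O(\rho^2/\sigma^2)$ oracle calls per agent, so the epoch costs $O(\kappa^2)$ calls. The tolerances $\delta$ decrease geometrically and lie in $[\sigma,R]$. Stage I therefore takes $O(\kappa\sqrt p)$ steps and $O(\kappa^2\log\kappa)$ calls.

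In Stage II, (8) makes both parts of Lemma 3 applicable. No epoch aborts, and (1) gives $\|b_i^j\|\le\sigma$ for all $j$ by induction. The number of steps is at most
$$
LK+\frac{R^2}{\rho^2}=O\Big(\frac{pL\rho^2}{\sigma^2}+\frac{R^2}{\rho^2}\Big)=O(\kappa\sqrt{pL}).
$$
Each step has $O(\kappa/\sqrt{pL})$ local iterates. So the number of iterates per agent has a deterministic bound $N_0=O(\kappa^2)$. Since a step takes at most $4D$ rounds, the stated round counts follow.

It remains to bound $f(\hat x)$. Put $\hat w_i=\sum_j\theta_j\bar w_i^j$ and $\hat\varphi_i=\sum_j\theta_j\bar\varphi_i^j$. By (1),
$$
2^{-j}(\bar w_i^j-\bar x^j)=2^{-j-1}b_i^{j+1}-2^{-j}b_i^j .
$$
This telescopes. Combined with Lemma 3(ii) and (8), it yields
$$
\|\hat w_i-\hat x\|\le2^{-L}\sigma,\qquad\sum_i\hat\varphi_i\le f^*+21G\sigma .\tag{9}
$$

In case (b), $\hat x\in\mathbb B(0,2R)$ by Lemma 3(i). Hence
$$
f(\hat x)\le\sum_i\big[f_i(\hat w_i)+\|\nabla f_i(\hat x)\|\,\|\hat w_i-\hat x\|\big]\le f^*+21G\sigma+2^{-L}\Lambda\sigma\le f^*+\varepsilon .
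$$

In case (a), take $m=\lceil11\log(nN_0/\beta)\rceil$, which gives the stated number of oracle calls. By Lemma 4, with probability at least $1-\beta$, (7) holds for every Stage II iterate of every agent.

The point $\hat w_i$ is a convex combination of iterates $a_t$, and $\hat\varphi_i$ is the same combination of the values $f_i(a_t')$. So $\hat x$ is that combination of the points $a_t+\hat x-\hat w_i$. By (9), these points lie in $\mathbb B(a_t,\nu)$. Convexity and (7) give $f_i(\hat x)\le\hat\varphi_i$, and (9) gives $f(\hat x)\le f^*+\varepsilon$. ∎

**Remark 3.** The use of randomness differs from the randomized smoothing in [15]. That method averages sampled gradients, needs a Lipschitz bound on the team objective, and loses a factor $s^{1/4}$ in rounds. Here only the worst sample is kept, and the dimension enters through $\sqrt{\log(2s)}$.

## 5. Lower Bound Analysis

The hard instances divide a chain of constraints between two distant agents. Fix integers $L,J\ge1$ and a number $\gamma>0$, and put
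$$
M=LJ,\qquad A=8\sqrt J\,\gamma,\qquad\eta=2^{-L}\gamma/\sqrt J .
$$
For $\xi\in\mathbf R^M$, let $v_0=A$. For $1\le j\le M$, let $v_j=\xi_j/\sqrt J$ if $J$ divides $j$, and $v_j=\xi_j$ otherwise. Put $\Delta_j=\max\{v_{j-1}-v_j-\eta,0\}$. For $e\in\{0,1\}$, let $S_e$ be the closed convex set defined by
$$
\Bigg(\sum_{\substack{lJ<j\le(l+1)J\\ j\equiv e\ (\mathrm{mod}\ 2)}}\Delta_j^2\Bigg)^{1/2}\le\frac{v_{lJ}+\eta}{4\sqrt J},\qquad l=0,\dots,L-1.\tag{10}
$$
For $0\le k\le M$, define $S_e^k\supseteq S_e$ by deleting the inequalities with $lJ>k$ and all terms with $j>k$. Membership in $S_e^k$ depends only on $\xi_1,\dots,\xi_k$.

**Lemma 5.** *(i) The set $S_0\cap S_1$ contains a ball $\mathbb B(\xi^*,\gamma)$ with $\|\xi^*\|^2\le128LJ^2\gamma^2$.*

*(ii) Let $k\equiv e\pmod2$. If $\xi\in S_e^k$ and $|\xi_j|\le\eta/2$ for all $j>k$, then $\xi\in S_e$.*

*(iii) If $|\xi_M|\le\eta/2$, then $\max_e\operatorname{dist}(\xi,S_e)\ge2^{-L-1}\gamma$.*

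**Proof.** Terms of equal parity involve disjoint pairs of coordinates. So the left side of (10) is $\sqrt2$-Lipschitz in $\xi$. The right side is $\frac14$-Lipschitz.

(i) Choose $\xi^*$ so that every $v_j$ equals $A$. Then $\|\xi^*\|^2\le2LJA^2=128LJ^2\gamma^2$. At $\xi^*$ the left side of (10) is $0$ and the right side is at least $2\gamma$. The claim follows because $\sqrt2+\frac14<2$.

(ii) A deleted term has $j>k$ and $j\equiv k\pmod 2$, so $j-1>k$ as well. Hence $\Delta_j=0$. In a deleted inequality, the right side is positive because $v_{lJ}\ge-\eta/2$.

(iii) Let $d$ be the larger of the two distances. Each inequality in (10) is violated by at most $2d$. Applying Cauchy–Schwarz to both parities gives
$$
v_{lJ}-v_{(l+1)J}\le J\eta+\sum_{lJ<j\le(l+1)J}\Delta_j\le J\eta+\frac{v_{lJ}+\eta}2+4\sqrt J\,d .
$$
Iterating over $l$, we obtain
$$
\frac\eta2\ge v_M\ge2^{-L}A-(2J+1)\eta-8\sqrt J\,d .
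$$
Thus $8\sqrt J\,d\ge2^{-L}A-4J\eta=4\sqrt J\,2^{-L}\gamma$. ∎

**Theorem 2.** *Let $\mathcal G$ be any strongly connected digraph, let $\kappa\ge400$, and let $G\le\Lambda\le\infty$. Suppose that an algorithm uses $H$ rounds and at most $Q$ oracle calls per agent. Suppose that it succeeds with probability at least $1/2$ on every differentiable instance satisfying Assumptions 2 and 3.*

*(a) If $s\ge\kappa^{12}$ and $Q\le\mathrm e^{\sqrt s}$, then*
$$
H=\Omega\Big(D\kappa\min\big\{\kappa,\sqrt{\log(2\Lambda/G)},\sqrt{\log s}\big\}\Big).
$$

*(b) If the algorithm is deterministic and $s\ge2Q+\kappa^2$, then*
$$
H=\Omega\Big(D\kappa\min\big\{\kappa,\sqrt{\log(2\Lambda/G)}\big\}\Big).
$$

**Proof.** Put $\kappa_0=\kappa/182$ and $\gamma=16\varepsilon/G=16R/\kappa$. In case (b), let
$$
L=\big\lfloor\min\{\kappa_0^2,\ \log_2(2\Lambda/G)\}\big\rfloor .
$$
In case (a), include $\frac18\log_2s$ in this minimum. Let $J=\lfloor\kappa_0/\sqrt L\rfloor$. Then $L,J\ge1$ and
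$$
2\le M\le\kappa_0^2,\qquad M\ge\tfrac12\kappa_0\sqrt L,\qquad128LJ^2\gamma^2\le R^2 .
$$
It therefore suffices to prove $H\ge D(M-1)/2$. Suppose that this fails.

For a matrix $U$ with orthonormal columns $u_1,\dots,u_M\in\mathbf R^s$, define
$$
C_e=\{x\in\mathbb B(0,2R):U^Tx\in S_e\}.
$$
Define $C_e^k\supseteq C_e$ in the same way from $S_e^k$. It depends only on $u_1,\dots,u_k$.

Choose agents $i_1,i_0$ with $d_{\mathcal G}(i_1,i_0)=D$. With $a=2^{-L-2}\gamma$, set
$$
f_{i_e}(x)=2^{L-2}G\Big(\sqrt{\operatorname{dist}(x,C_e)^2+a^2}-a\Big),\qquad e\in\{0,1\}.
$$
All other private functions are zero. These functions are convex and differentiable, and their gradient norms sum to at most $2^{L-1}G\le\Lambda$. By Lemma 5(i), they vanish on $\mathbb B(U\xi^*,\gamma)$, and $\|U\xi^*\|\le R$. So Assumptions 2 and 3 hold and $f^*=0$. The oracle answer of agent $i_e$ at $x$ is determined by $x$ and $P_{C_e}(x)$.

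For the local phases $t=0,\dots,H$, put
$$
k_i(t)=\max\Big\{2\Big\lfloor\frac{t-d_{\mathcal G}(i_1,i)}D\Big\rfloor+1,\ 2\Big\lfloor\frac tD\Big\rfloor\Big\}.
$$
Then $k_{i_1}(t)$ is odd, $k_{i_0}(t)$ is even, and $k_i(t)<M$ for all $i$. Also $k_i(t)\ge k_j(t-1)$ whenever $j=i$ or $(j,i)\in E$.

Consider a simulated run in which the answers to agent $i_e$ in phase $t$ are computed from $C_e^{k_{i_e}(t)}$ instead of $C_e$. The limits $H$ and $Q$ are enforced in this run too. By induction on $t$, everything that agent $i$ computes in phase $t$ depends only on the random seed and on $u_1,\dots,u_{k_i(t)}$.

Let $\Pi_j$ be the set of projections used to answer an agent $i$ in a phase $t$ with $k_i(t)<j$. Add the output $\hat x$ of agent $i_1$ to $\Pi_M$ if $\|\hat x\|\le3R$. Each $\Pi_j$ has at most $2Q+1$ points, all of norm at most $3R$. It is determined by the seed and $u_1,\dots,u_{j-1}$. Consider the event
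$$
|\langle x,u_j\rangle|\le\eta/2\qquad\text{for all }j\le M\text{ and }x\in\Pi_j .\tag{11}
$$

On this event, Lemma 5(ii) shows that every simulated projection onto $C_e^k$ lies in $C_e$. It is therefore the projection onto $C_e$, and the simulated run is the true run. Moreover,
$$
\max_e\operatorname{dist}(\hat x,C_e)\ge2^{-L-1}\gamma .
$$
This follows from Lemma 5(iii) when $\|\hat x\|\le3R$, and is immediate otherwise. Hence
$$
f(\hat x)>2^{L-2}G\,(2^{-L-1}\gamma-a)=\varepsilon .
$$
So the algorithm fails whenever (11) holds.

In case (b), choose the vectors $u_j$ successively, each orthogonal to $\Pi_j$ and to $u_1,\dots,u_{j-1}$. This is possible because $s>2Q+M$. Then (11) holds, which is a contradiction.

In case (a), choose $U$ uniformly at random. Given the seed and $u_1,\dots,u_{j-1}$, the vector $u_j$ is uniform on the unit sphere of a subspace of dimension $s'\ge s/2$. The spherical cap bound states that $\Pr(|\langle x,u_j\rangle|>t\|x\|)\le2\mathrm e^{-s't^2/2}$ for fixed $x$. Since $4^L\le s^{1/4}$ and $J\kappa^2\le\kappa^3\le s^{1/4}$,
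$$
\frac{\eta^2}{R^2}=\frac{256}{4^LJ\kappa^2}\ge\frac{256}{\sqrt s}.
$$
So (11) fails with probability at most
$$
2M(2Q+1)\exp\Big(-\frac{s\eta^2}{144R^2}\Big)\le6s\,\mathrm e^{-0.7\sqrt s}<\frac14 .
$$
For some fixed $U$, the algorithm therefore fails with probability above $3/4$. This is again a contradiction. ∎

We now specialize to the timing of [1], where each sampling period allows one oracle call and one communication round. We use one classical fact. Minimizing a single $G$-Lipschitz convex function with a minimizer in $\mathbb B(0,R)$ requires $\Omega(\kappa^2)$ oracle calls in dimension $s\ge\kappa^2$, even for randomized algorithms [13, 23].

**Corollary 1.** *Let $\mathcal G$ be strongly connected, let $\kappa\ge400$ and $s\ge(D\kappa)^{12}$, and impose only Assumption 2 on the functions. The optimal number of sampling periods for deterministic algorithms is $\Theta(D\kappa^2)$. For randomized algorithms with success probability $1/2$, it is*
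$$
\Omega(\kappa^2+D\kappa)\qquad\text{and}\qquad O\big(\kappa^2\log(n\kappa)+D\kappa\sqrt{\log s\log n}\big).
$$

**Proof.** The randomized upper bound is Theorem 1(a). The deterministic one comes from the joint search at the start of its proof. An algorithm that takes at most $D\kappa^2$ periods has $Q\le D\kappa^2$, so both dimension conditions of Theorem 2 hold. The lower bounds follow from that theorem with $\Lambda=\infty$, together with the classical fact above. ∎

**Remark 4.** The condition $s\ge2Q+\kappa^2$ in Theorem 2(b) cannot simply be dropped. For every vector $g$, one of the $2s$ signed coordinate vectors $\zeta$ satisfies $\langle g,\zeta\rangle\ge\|g\|/\sqrt s$. Using these vectors as the samples makes the algorithm of Theorem 1(a) deterministic, at the cost of $O(\kappa^2(s+\log\kappa))$ oracle calls.

## 6. Conclusions

We have determined, up to logarithmic factors, the complexity of high-dimensional distributed convex optimization on any strongly connected digraph when gradients are controlled only near a minimizer. For deterministic algorithms, removing the gradient bound raises the number of communication phases from order $\kappa$ to order $\kappa^2$. A randomized algorithm avoids this loss and recovers the Lipschitz complexity in both communication and computation, up to logarithms.

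Two gaps remain: a factor $\sqrt{\log n}$ in the number of rounds, and a logarithmic factor in the number of oracle calls. The algorithm also relies on exact network sums and on knowledge of $R$ and $G$. Switching graphs and noisy gradients are not treated here.
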